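# Limits of Identifiability in Hierarchical Temporal Causal Representation Learning: A Sharp 2L+1 Lower Bound and L! Indistinguishable Layer Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series are driven by several layers of latent variables, and a basic question is how many consecutive observations are needed to identify them. Li et al. (2025) propose that $2L+1$ observations are necessary and sufficient for $L$ layers, and that the hierarchy fixes the order of the layers. However, their necessity argument exhibits no indistinguishable models, and for discrete variables parameter counting gives only a bound of order $\log L$. We prove that $2L+1$ cannot be lowered. We first construct smooth real-valued hierarchies, with injective operators and sufficient variability, that agree on every window of length $2L$. We then solve the problem exactly for sign-symmetric binary hierarchies with injective operators and distinct time scales. A window of length $W\le 2L$ leaves $2L+1-W$ free parameters. A window of length $2L+1$ leaves, among all binary hierarchies of that depth, only an explicit set of reorderings of the layers. On one open set of symmetric models no other order remains, so the threshold is exactly $2L+1$. On another, all $L!$ orders generate the same observed process. Finally, if injectivity is assumed only layer by layer, the required window can be exponential in $L$.

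## 1 Introduction

Climate records and human motion are naturally described by latent processes at several levels, each driving the level below. Temporal causal representation learning asks when such processes are determined by the data. For one latent layer, positive answers rely on sufficiently variable transitions [3, 4]. For $L$ layers, the CHiLD framework of Li et al. [1] adapts the operator method of Hu and Schennach [5]. It uses $L$ past observations, the present one, and $L$ future observations. It states that this window is minimal and that the layers are recovered without permutation. The minimality argument has since been reused for two layers [2].

There is reason to hope for much shorter windows. A binary hierarchy has only $4L$ parameters, while the law of $W$ observations has exponentially many entries. The number $2L+1$ could therefore be an artifact of the operator method.

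We show that it is not. The key observation is that the causal graph of [1] is a planar grid, with time on one axis and depth on the other. For sign-symmetric binary mechanisms, planarity makes every observed moment a Pfaffian of autocorrelations. A window of length $W$ then carries only $W-1$ numbers, and these are invariant under a reordering of the layers.

This leads to the following results.

- The bound $2L+1$ is necessary for real-valued variables (Theorem 1) and for binary variables (Theorem 2).
- In the symmetric binary case we find every model that survives at $2L+1$, without assuming that the competing model is symmetric (Theorem 3). Their number can be $1$ and can be $L!$ (Corollaries 1 and 2).
- Making each layer an invertible channel does not replace injectivity of the global operators. Two such models can agree on $2^{L-2}+1$ consecutive observations and still differ (Theorem 4).

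All proofs are in Appendices A and B. Related work is discussed in Appendix C.

## 2 Preliminaries

### 2.1 Hierarchical Data Generation Process

Following [1], a *hierarchy* is a stationary process $(x_t,z_t)_{t\in\mathbb Z}$, with $z_t=(z_t^1,\dots,z_t^L)$, generated with independent noises by

$$
z_t^L\sim P_L(\cdot\mid z_{t-1}^L),\qquad z_t^l\sim P_l(\cdot\mid z_{t-1}^l,z_t^{l+1})\quad(1\le l<L),\qquad x_t\sim P_0(\cdot\mid z_t^1).
$$

All mechanisms $P_l$ have positive densities or probabilities. We also write $z_t^0=x_t$. The *$W$-window law* is the law of $(x_1,\dots,x_W)$.

**Definition 1 (Block-wise and Layer-wise Identifiability).** Two hierarchies are *block-wise equivalent* if, for some bijection $h$, the process $(\hat x_t,h(\hat z_t))_t$ has the law of $(x_t,z_t)_t$. They are *layer-wise equivalent* if $h$ can be chosen to act on each layer separately. A hierarchy is *identifiable from $W$ observations* in a class, in either sense, if every member of the class with the same $W$-window law is equivalent to it.

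Let $L_{b|a}$ denote the operator $f\mapsto\int p(\cdot\mid a)f(a)\,da$ on integrable functions. We use four assumptions.

- **(A1)** Joint, marginal and conditional densities are bounded and continuous.
- **(A2)** The operators $L_{x_{t+1:t+L}\mid z_t}$ and $L_{x_{t-L:t-1}\mid x_{t+1:t+L}}$ are injective.
- **(A3)** Distinct values of $z_t^1$ give distinct laws of $x_t$.
- **(A4)** For layers in $\mathbb R^n$, the components of $z_t^l$ are independent given their parents $u$. For each $z$, the vectors $(\partial_i^2\log p(z\mid u),\partial_i\log p(z\mid u))_{i\le n}$ affinely span $\mathbb R^{2n}$ as $u$ varies.

Assumptions (A1) and (A2) come from [1, Theorem 1], and (A4) from [1, Lemma 1]. Two other hypotheses of [1] cannot be met literally in this model. Condition (iii) of its Theorem 1 asks $p(x_t\mid z_t)$ to separate all values of $z_t$, although this law depends only on $z_t^1$. We use (A3) instead. The variability condition of its Theorem 2 needs nonzero mixed derivatives in $z_t$ and $z_{t-2}$, which vanish for a first-order Markov process. We use (A4) instead.

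### 2.2 Why do existing arguments not give a lower bound?

The argument in [1] compares dimensions to conclude that (A2) fails for shorter windows. Failure of a sufficient condition does not imply non-identifiability. Moreover, noisy operators do not respect dimension. If $\psi_1,\psi_2,\dots$ list the nonconstant functions $\cos(k\cdot z),\sin(k\cdot z)$ on a torus, a kernel proportional to $1+\sum_j3^{-j}\cos(jx)\psi_j(z)$ is injective with scalar $x$, whatever the dimension of $z$.

For scalar linear Gaussian hierarchies, counting autocovariances does give the bound $2L+1$. However, these models violate (A4), and non-Gaussian windows contain higher-order information. A lower bound must show that this information does not help.

## 3 Lower Bounds for Hierarchical Latent Variables

### 3.1 Real-valued Latent Variables

**Theorem 1 (Non-identifiability from $2L$ Observations).** For all $L,n\ge1$ there is a one-parameter family of hierarchies with $x_t,z_t^l\in\mathbb R^n$ and smooth positive densities, satisfying (A1)–(A4), such that:

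1. all members have the same $2L$-window law;
2. distinct members have distinct $(2L+1)$-window laws;
3. for distinct members, no bijection of $z_t$ matches even the laws of the single pair $(x_t,z_t)$.

**Intuition and Proof Sketch.** Each variable is an angle, equal to the sum of its two parents plus noise. Any $L$ consecutive observations are then exactly uniform, and all information lies in the $L$-th differences of the series. We redistribute noise among the layers so that these differences change only at lag $L$. Seeing the change takes $L+1$ differences, hence $2L+1$ observations.

### 3.2 Binary Latent Variables

A hierarchy is *binary* if all variables take values in $\{\pm1\}$. A mechanism is *symmetric* if it is unchanged when all signs are reversed. Equivalently,

$$
\mathbb E[z_t^l\mid\text{parents}]=a_lz_{t-1}^l+b_lz_t^{l+1},\qquad |a_l|+|b_l|<1,\qquad a_0=b_L=0. \tag{1}
$$

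These are exactly the logistic mechanisms without bias. Here $a_l$ is the persistence of layer $l$, and $b_l$ is its coupling to the layer above. A hierarchy with symmetric mechanisms is *simple* if $b_0,\dots,b_{L-1}>0$ and $a_1,\dots,a_L$ are distinct and nonzero. It is *regular* if it also satisfies (A2). Assumptions (A1) and (A3) are then automatic.

**Definition 2 (Admissible List).** Consider an ordered list $(a_1,w_1),\dots,(a_L,w_L)$ with distinct nonzero $a_m\in(-1,1)$ and real $w_m$. Put

$$
\kappa(a,y)=(1-ay)(1-a/y),\qquad S_{-1}=1,\qquad S_l=\sum_{m=1}^Lw_m\prod_{j=1}^l\kappa(a_j,a_m).
$$

The list is *admissible* if $0<S_l<(1-|a_l|)^2S_{l-1}$ for $0\le l<L$.

**Lemma 1 (Exact Solution of Simple Hierarchies).**

1. A simple hierarchy has autocorrelation $c(s):=\mathbb E[x_0x_s]=\sum_mw_ma_m^s$ for $s\ge1$. This gives a bijection between simple hierarchies and admissible lists, with $b_l^2=S_l/S_{l-1}$.
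2. For $t_1<\dots<t_m$, we have $\mathbb E[x_{t_1}\cdots x_{t_m}]=\operatorname{Pf}(c(t_j-t_i))_{i<j}$, which is $0$ for odd $m$.
3. The hierarchy is regular if and only if every $w_m\ne0$.

**Theorem 2 (Dimension of the Ambiguity below $2L+1$).** Let $\mathcal M$ be any regular hierarchy, and let $1\le W\le2L$. The regular hierarchies near $\mathcal M$ with the same $W$-window law form a manifold of dimension $2L+1-W$, on which $b_0$ is not constant. In particular, $\mathcal M$ is not block-wise identifiable from $2L$ observations.

**Theorem 3 (All Models that Match $2L+1$ Observations).** Let $\mathcal M$ be regular. For any binary hierarchy $\hat{\mathcal M}$ with at most $L$ layers, symmetric or not, the following are equivalent:

1. $\hat{\mathcal M}$ and $\mathcal M$ have the same $(2L+1)$-window law;
2. their entire observed processes have the same law;
3. $\hat{\mathcal M}$ is layer-wise equivalent to the simple hierarchy given by an admissible reordering of the list of $\mathcal M$.

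Distinct admissible reorderings are not block-wise equivalent.

**Intuition and Proof Sketch.** By Lemma 1, a window reveals exactly $c(1),\dots,c(W-1)$. Recovering $L$ rates and $L$ weights takes $2L$ such numbers, which gives Theorem 2. The main work in Theorem 3 is to exclude asymmetric competitors. We show that the Pfaffian property of one layer forces its mechanism to be symmetric. A symmetric mechanism in turn passes the Pfaffian property to the layer above, so symmetry climbs the whole hierarchy.

Theorem 3 leaves between $1$ and $L!$ models. Both extremes occur on open sets of symmetric hierarchies.

**Corollary 1 (The Threshold Is Exactly $2L+1$).** Suppose that $0<a_1<\dots<a_L<1$, that $0<b_0<1$, and that $0<b_l<\sqrt{\kappa(a_l,a_{l+1})}$ for $1\le l<L$. Then (1) is regular. Among binary hierarchies with at most $L$ layers, it is layer-wise identifiable from $2L+1$ observations and not even block-wise identifiable from $2L$.

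**Corollary 2 (All $L!$ Layer Orders Can Be Indistinguishable).** Take any distinct $a_1,\dots,a_L\in(0,1)$, any $b_0\in(0,1)$, and any $\Delta$ with $2<\Delta<\min_l(a_l+1/a_l)$. Assign the persistences to the layers in any order. Give each non-top layer of persistence $a$ the coupling $\sqrt{1+a^2-\Delta a}$.

1. The resulting $L!$ hierarchies are regular, pairwise block-wise inequivalent, and have the same observed law. Every symmetric hierarchy near them also has $L!$ admissible reorderings.
2. For each $n$, there are also $L!$ pairwise layer-wise inequivalent hierarchies on $(\mathbb R\setminus\{0\})^n$ that satisfy (A1)–(A4) and have the same observed law.

**Implication.** No identifiability theorem under (A1)–(A4) can use fewer than $2L+1$ observations. No window, however long, gives recovery without permutation under these assumptions alone. In Corollary 2, the data cannot tell whether the slowest process is at the top or at the bottom. Requiring higher layers to be slower, as in [2], selects one of the $L!$ binary models, but the data cannot confirm that choice.

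### 3.3 Layer-wise Injectivity

Assumption (A2) concerns the hierarchy as a whole, so it is natural to seek a condition on individual mechanisms. Call a finite-state hierarchy *layer-wise injective* if $P_0$ and every matrix $P_l(\cdot\mid v,\cdot)$, $1\le l<L$, is invertible.

**Theorem 4 (Exponential Lower Bound under Layer-wise Injectivity).** For every $L\ge3$ there is a one-parameter family of layer-wise injective hierarchies, with $4L$ states per variable, whose members differ only in $P_0$. They have the same $(2^{L-2}+1)$-window law and pairwise distinct $(2^{L-2}+2)$-window laws.

**Intuition and Proof Sketch.** The top two layers bias the parity of random signs along marked stretches of time. The remaining layers form a counter that measures each stretch. The unknown parameter acts only when the counter returns to zero. Any counting error also erases a sign, so noise cannot reveal the parameter early.

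**Discussion.** Two hidden Markov models with $N$ states have the same law once they agree on windows of length $2N-1$ [16]. Here this bound is $2^{O(L\log L)}$, so the exponent in Theorem 4 is optimal up to a logarithmic factor.

### 3.4 Comparison with Existing Results

| Argument | Setting | Lower bound on the window |
|---|---|---|
| Dimension comparison [1, 2] | Real-valued | $2L+1$ stated, with no indistinguishable models |
| Autocovariance count | Linear Gaussian, violates (A4) | $2L+1$ |
| Parameter count | Binary | Order $\log L$ |
| **Theorem 1** | Real-valued, (A1)–(A4) | $2L+1$ |
| **Corollary 1** | Binary, (A1)–(A3) | $2L+1$, attained |
| **Corollary 2** | Binary or real-valued | No window suffices |
| **Theorem 4** | Layer-wise injective | $2^{L-2}+2$, to determine the observed law |

## 4 Example

Take $L=2$, $a_1=1/4$ and $a_2=1/2$, so that $0<b_1^2<9/16$.

- If $b_1^2<7/16$, five observations identify both layers and four do not.
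- If $b_1^2=7/16$, then $w_1=0$ and (A2) fails.
- If $b_1^2>7/16$, exactly two models fit the data, however long the window.

For instance, the parameters $(a_1,b_1^2,a_2)=(\frac14,\frac12,\frac12)$ and $(\frac12,\frac18,\frac14)$ both give $c(s)=b_0^2(\frac87\,2^{-s}-\frac17\,4^{-s})$. Direct calculation from (1) gives $\mathbb E[x_1x_2x_3x_4]=\frac27b_0^4$ in both models. This equals the Pfaffian $c(1)^2-c(2)^2+c(1)c(3)$.

## 5 Conclusion

The window of $2L+1$ observations cannot be shortened under the injectivity and variability assumptions considered here, and it is the exact threshold for an explicit class of binary hierarchies. The same assumptions can leave the order of the layers completely undetermined. **Limitation:** These are worst-case results, and they do not exclude shorter windows for generic mechanisms. The matching upper bound is proved only for binary variables. Theorem 4 uses $O(\log L)$ bits per layer, and we do not know whether a fixed alphabet suffices.

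## A Useful Definitions and Lemmas

We write $\operatorname{Pf}(K_{ij})_{i<j}$ for the Pfaffian of the skew-symmetric matrix with these upper entries. It is $1$ for order zero and $0$ for odd order. We use three standard facts.

- **(P1)** The Pfaffian is linear in the entries that carry a given index. Exchanging two indices changes its sign. Adding a multiple of one row and column to another leaves it unchanged.
- **(P2)** The coefficient of $K_{i,i+1}$ is the Pfaffian with indices $i,i+1$ deleted.
- **(P3)** In an exterior algebra, $\exp(\sum_{i<j}K_{ij}\,e_i\wedge e_j)=\sum_I\operatorname{Pf}(K_I)\,e_I$.

**Definition A1 (Pfaffian Process).** A stationary $\pm1$ process $y$ is *Pfaffian* if $\mathbb E[y_{t_1}\cdots y_{t_m}]=\operatorname{Pf}(\mathbb E[y_{t_i}y_{t_j}])_{i<j}$ whenever $t_1<\dots<t_m$.

**Lemma A1.** Consider a binary hierarchy.

(a) If every mechanism is symmetric, then $x$ is Pfaffian.

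(b) If $0\le l<L$, the process $z^l$ is Pfaffian, and $P_l$ is symmetric with $b_l\ne0$, then $z^{l+1}$ is Pfaffian.

*Proof.* For sites $v=(t,l)$, define the defect

$$
\delta(v_1,\dots,v_m)=\mathbb E[z_{v_1}\cdots z_{v_m}]-\operatorname{Pf}(\mathbb E[z_{v_i}z_{v_j}])_{i<j}.
$$

It obeys two rules.

*Deletion.* If $v_i=v_{i+1}$, both sites may be deleted. For the moment this is clear. For the Pfaffian, subtract row and column $i$ from row and column $i+1$. The only remaining entry with index $i+1$ is $K_{i,i+1}=1$, and (P2) applies.

*Expansion.* Suppose $P_l$ is symmetric and $v_i=(t,l)$ is neither equal to nor an ancestor of any other $v_j$. By (1) and linearity of the Pfaffian,

$$
\delta(\dots,(t,l),\dots)=a_l\,\delta(\dots,(t-1,l),\dots)+b_l\,\delta(\dots,(t,l+1),\dots), \tag{2}
$$

where terms with coefficient $a_0$ or $b_L$ are omitted.

(a) Call a tuple a *chain* if both time and layer are nondecreasing along it. We show by induction on $m$ that $\delta$ vanishes on chains. The case $m=0$ is trivial, and deletion handles chains with a repeated site.

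In any other chain, choose $v_i=(t,l)$ maximizing $t-l$. It is not an ancestor of another site, because $t-l$ increases along edges. Its predecessor in the chain, if any, has time less than $t$. Its successor, if any, has layer greater than $l$. Both tuples on the right of (2) are therefore chains. The supremum $d$ of $|\delta|$ over chains of length $m$ is finite and satisfies $d\le\max_l(|a_l|+|b_l|)\,d$. Hence $d=0$.

(b) Consider tuples with strictly increasing times whose first $i-1$ sites lie in layer $l$ and whose other sites lie in layer $l+1$. We induct on the number of upper sites. If there are none, $\delta=0$ by hypothesis. Otherwise, move the $i$-th site down to $(t_i,l)$ and apply (2). This expresses $b_l\delta$ through two tuples with one fewer upper site. Both have the same form, after a deletion if $t_i-1=t_{i-1}$. Thus $\delta=0$. Taking all sites in layer $l+1$ proves the claim. ∎

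## B Proof of Theoretical Results

### B.1 Proof of Theorem 1

**Construction.** First let $n=1$. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, set $y^{L+1}=0$ and

$$
y_t^l=y_{t-1}^l+y_t^{l+1}+e_t^l\quad(1\le l\le L),\qquad y_t^0=y_t^1+e_t^0.
$$

Each noise $e_t^l$ is the sum of an $N(0,v_l)$ variable and an independent variable $\xi_t^l$. The law of $\xi^l_t$ is any fixed law on $\mathbb T$ with no vanishing Fourier coefficient. The noise densities are smooth and positive. The noise-free update is an automorphism of $\mathbb T^L$, so the stationary latent state is uniform.

Define $q_0,\dots,q_L$ by

$$
\cos L\phi=\sum_{l=0}^Lq_l(2-2\cos\phi)^{L-l}.
$$

Since $\cos L\phi$ has degree exactly $L$ in $\cos\phi$, we have $q_0\ne0$. The family is $v_l=1+\tau q_l$ for small $|\tau|$.

**Observed law.** Let $B$ be the lag operator. For an integer Laurent polynomial $k$, put $\chi(k)=\mathbb E\exp(i\,k(B)y_0^0)$.

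For any real polynomial $p$ of degree less than $L$, the sequence $((1-B)^{l-1}p(t))_{1\le l\le L}$ solves the noise-free recursion. Adding it to the latent process preserves the law, because the state at any time is uniform and independent of later noise. It adds $p(t)$ to $y^0_t$. Thus $\chi(k)=0$ unless $(k(B)p)(0)=0$ for all such $p$, that is, unless $(1-B)^L$ divides $k$.

The recursion gives $(1-B)^Ly^0=\sum_{l=0}^L(1-B)^{L-l}e^l$. If $k=(1-B)^Lr$, then $r$ has integer coefficients, and Parseval's identity yields

$$
\chi(k)=\gamma(r)\exp\Big(-\frac{\tau}{4\pi}\int_0^{2\pi}|r(e^{i\phi})|^2\cos L\phi\,d\phi\Big),
$$

where $\gamma(r)\ne0$ does not depend on $\tau$.

A window of length $2L$ involves only polynomials $r$ of degree at most $L-1$. For these the integral vanishes, which proves claim 1. For $r=1+B^L$ we obtain $\gamma(r)e^{-\tau/2}$, which proves claim 2. Finally,

$$
\big|\mathbb E[e^{iy_t^0}\mid y_t^1,\dots,y_t^L]\big|=|\mathbb Ee^{i\xi_t^0}|\,e^{-v_0/2}.
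$$

This constant is invariant under bijections of the latent state and strictly monotone in $\tau$. This proves claim 3.

**Assumptions.** Every joint density is smooth and positive on a torus, which gives (A1). Assumption (A3) follows from $\mathbb Ee^{ie_t^0}\ne0$.

For (A2), suppose that every character of $a$ is a nonzero multiple of $\mathbb E[\psi(b)\mid a]$ for some character $\psi$. Then $L_{b|a}f=0$ forces all Fourier coefficients of $f$ to vanish, so $L_{b|a}$ is injective. We verify this property for both operators.

- The vector $y^0_{1:L}$ is an integer linear image of the state at time $0$, plus independent noise with nonzero Fourier coefficients. The linear map has an integer inverse: without noise, $y_L^l=(1-B)^{l-1}y_L^1$, and the update is an automorphism.
- Any $L$ consecutive powers of $B$ form a $\mathbb Z$-basis of $\mathbb Z[B^{\pm1}]/(1-B)^L$. Hence $y^0_{-L:-1}$ and $y^0_{1:L}$ are each uniform. The condition $\chi(k_-+k_+)\ne0$ pairs their characters $k_-$ and $k_+$ bijectively.

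For (A4), let $\ell$ be the log-density of a noise. It is periodic and nonconstant. As the parents vary, the vector in (A4) runs through all values of $(\ell'',\ell')$. Suppose $\alpha\ell''+\beta\ell'$ is constant. Multiplying by $\ell'$ and integrating gives $\beta=0$. Then $\alpha=0$, since otherwise $\ell''$, and hence the periodic function $\ell$, would be constant. The affine span is therefore $\mathbb R^2$.

Now replace each angle $y\in(0,2\pi)$ by $\Phi^{-1}(y/2\pi)$, where $\Phi$ is the standard normal distribution function. Densities are multiplied by Gaussian densities, and the vector in (A4) undergoes an invertible affine map that does not depend on the parents. All properties are preserved. For general $n$, take $n$ independent copies. The character argument is unchanged, and the affine spans combine to $\mathbb R^{2n}$. ∎

### B.2 Proof of Lemma 1

**Part 1.** Let $T$ be the transition matrix of $z_t$, acting on functions. By (1),

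$$
Tz^l=a_lz^l+b_lTz^{l+1}. \tag{3}
$$

So $T$ is triangular on the span of $z^l,\dots,z^L$, with distinct eigenvalues $a_l,\dots,a_L$. Hence, for $l\ge1$ and $s\ge0$,

$$
c_l(s):=\mathbb E[z_0^lz_s^l]=\sum_{m\ge l}w_{l,m}a_m^s,\qquad\sum_{m\ge l}w_{l,m}=1.
$$

Since $c(s)=b_0^2c_1(s)$ for $s\ge1$, we have $w_m=b_0^2w_{1,m}$.

The residuals $z_t^l-a_lz_{t-1}^l-b_lz_t^{l+1}$ are uncorrelated with each other and with the whole process $z^{l+1}$. Therefore, for $s\ge1$,

$$
(1+a_l^2)c_l(s)-a_l\big(c_l(s-1)+c_l(s+1)\big)=b_l^2c_{l+1}(s).
$$

Comparing coefficients, with $w_{l,m}=0$ for $m<l$, gives

$$
\kappa(a_l,a_m)\,w_{l,m}=b_l^2\,w_{l+1,m}. \tag{4}
$$

Iterating (4) and summing over $m$ gives $S_l=b_0^2\cdots b_l^2$ for $0\le l<L$. The list is thus admissible and determines the hierarchy.

Conversely, an admissible list defines a simple hierarchy through $b_l^2=S_l/S_{l-1}$. The linear map $w\mapsto(S_0,\dots,S_{L-1})$ is triangular and invertible, because $\kappa(a_j,a_m)=0$ exactly when $j=m$. This hierarchy therefore has the prescribed weights. The correspondence is smooth in both directions.

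**Part 2** is Lemma A1(a).

**Part 3.** Let $H$ be the $2^L\times2^L$ joint probability matrix of $x_{-L:-1}$ and $x_{1:L}$. The second operator in (A2) is injective exactly when $H$ is invertible. Since $H$ factors through the $2^L$ values of $z_0$, the first operator is then injective too.

The Walsh transform turns $H$ into the matrix $\tilde H(I,J)=\mathbb E\prod_{t\in I\cup J}x_t$, indexed by sets $I$ of past times and $J$ of future times. By Part 2 and (P3),

$$
\sum_{I,J}\tilde H(I,J)\,e_I\wedge e_J=\exp(\omega_-)\wedge\exp(\omega_0)\wedge\exp(\omega_+).
$$

Here $\omega_-,\omega_0,\omega_+$ are the past–past, past–future and future–future parts of $\sum_{s<t}c(t-s)\,e_s\wedge e_t$. The outer factors act as invertible row and column operations.

Up to signs and ordering, the coefficient matrix of $\exp(\omega_0)$ is the direct sum of all exterior powers of

$$
K=(c(i+j))_{i,j=1}^L=V\operatorname{diag}(w)V^\top,\qquad V_{im}=a_m^i.
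$$

The matrix $V$ is invertible. Thus $H$ is invertible exactly when every $w_m\ne0$. ∎

### B.3 Proof of Theorem 2

The lists of regular hierarchies form an open subset of $\mathbb R^{2L}$. Put $\mu_s=\sum_mw_ma_m^s$ for $0\le s\le2L-1$.

A linear relation among the differentials $d\mu_s$ gives a polynomial $p$ of degree at most $2L-1$ with $p(a_m)=w_mp'(a_m)=0$ for all $m$. This polynomial has $L$ double roots, so it is zero. The $\mu_s$ are therefore local coordinates.

By Lemma 1, fixing the $W$-window law is the same as fixing $\mu_1,\dots,\mu_{W-1}$. This leaves $2L+1-W$ free coordinates, including $\mu_0=b_0^2$. Finally, $b_0=|\mathbb E[x_t\mid z_t]|$ is invariant under block-wise equivalence. ∎

### B.4 Proof of Theorem 3

Lemma 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Assume statement 1.

**Step 1: The observed laws agree.** Let $\pi$ be the stationary row vector of $T$, and let $D_x=\operatorname{diag}P_0(x\mid z^1)$. Let $R$ have rows $\pi D_{p_1}T\cdots D_{p_L}T$, and let $Q$ have columns $D_{f_1}T\cdots TD_{f_L}\mathbf1$, indexed by $p,f\in\{\pm1\}^L$. Equality of the window laws gives

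$$
RQ=\hat R\hat Q,\qquad RD_xTQ=\hat R\hat D_x\hat T\hat Q.
$$

The matrix $RTQ=H$ is invertible. Hence $\hat{\mathcal M}$ has exactly $L$ layers, and $R,T,Q,\hat R,\hat T,\hat Q$ are all invertible.

With $X=\hat R^{-1}R=\hat QQ^{-1}$, we get $\hat D_x\hat T=XD_xTX^{-1}$. Summing over $x$ gives $\hat T=XTX^{-1}$, and hence $\hat D_x=XD_xX^{-1}$. Summing the rows of $R$ and the columns of $Q$ gives $\hat\pi X=\pi$ and $X\mathbf1=\mathbf1$. All word probabilities therefore agree, so $\hat x$ is Pfaffian.

The matrix $\hat D_+$ has eigenvalues $(1\pm b_0)/2$. Thus $\hat P_0$ is symmetric with $|\hat b_0|=b_0$. By Lemma A1(b), $\hat z^1$ is Pfaffian.

**Step 2: Each layer generates a full matrix algebra.** Let $\hat T_l$ be the transition matrix of $(\hat z^l,\dots,\hat z^L)$, and let $Z_l$ be multiplication by $\hat z^l$. Let $\mathcal A_l$ be the unital algebra they generate.

The algebra $\mathcal A_1$ contains $\hat D_\pm$ and $\lim_N\hat T^N=\mathbf1\hat\pi$. It therefore contains the product of every column of $\hat Q$ with every row of $\hat R$. So it is the full matrix algebra.

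For $l<L$, split $\hat T_l$ into blocks according to the old and new values $i,j$ of $\hat z^l$:

$$
\hat T_l=(I_2\otimes\hat T_{l+1})\,G,\qquad G_{ij}=\operatorname{diag}\hat P_l(j\mid i,\hat z^{l+1})\in\operatorname{span}(I,Z_{l+1}). \tag{5}
$$

Every block of every element of $\mathcal A_l$ lies in $\mathcal A_{l+1}$. By induction, every $\mathcal A_l$ is full and every $\hat T_l$ is invertible.

**Step 3: A Pfaffian layer has a symmetric mechanism.** Suppose $\hat z^l$ is Pfaffian. Write $U=\hat T_l$ and $\sigma=Z_l$, and let $\nu$ be the stationary row vector of $U$. By Step 2, $\nu\mathcal A_l$ contains all row vectors and $\mathcal A_l\mathbf1$ contains all column vectors. We derive two constraints.

First, odd moments vanish. Hence $\nu f(U,\sigma)\mathbf1=\nu f(U,-\sigma)\mathbf1$ for every noncommutative polynomial $f$. If $f(U,\sigma)\mathbf1=0$, applying this to all products $gf$ shows that $f(U,-\sigma)\mathbf1=0$. Thus

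$$
J:f(U,\sigma)\mathbf1\longmapsto f(U,-\sigma)\mathbf1
$$

is a well-defined linear involution. It commutes with $U$ and anticommutes with $\sigma$. Consequently the diagonal blocks $U_{++}$ and $U_{--}$ are similar.

For $l=L$ these blocks are scalars, and symmetry follows. For $l<L$, put $p_u=\hat P_l(+\mid+,u)$ and $q_u=\hat P_l(-\mid-,u)$. Taking determinants of the two blocks in (5) gives

$$
p_+p_-=q_+q_-. \tag{6}
$$

Second, put $\sigma_t=U^t\sigma U^{-t}$ and $\tilde c(s)=\nu\sigma U^s\sigma\mathbf1$ for all integers $s,t$. The Pfaffian property says that

$$
\nu\,\sigma_{t_1}\cdots\sigma_{t_m}\mathbf1=\operatorname{Pf}(\tilde c(t_j-t_i))_{i<j} \tag{7}
$$

when all gaps $t_{i+1}-t_i$ are positive. Since $U$ is invertible, both sides are exponential polynomials with nonzero bases in each gap separately. Such a function on $\mathbb Z$ is determined by its values on the positive integers. Extending one gap at a time, we see that (7) holds for all integer tuples.

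Add (7) to its version with two adjacent times $s,t$ exchanged. By (P1) and (P2), the right sides sum to $\tilde c(t-s)+\tilde c(s-t)$ times the Pfaffian with both times deleted. The vectors $\nu\sigma_{t_1}\cdots\sigma_{t_j}$ span $\nu\mathcal A_l$, and the vectors $\sigma_{t_1}\cdots\sigma_{t_j}\mathbf1$ span $\mathcal A_l\mathbf1$. Therefore

$$
\sigma_s\sigma_t+\sigma_t\sigma_s=\big(\tilde c(t-s)+\tilde c(s-t)\big)I. \tag{8}
$$

By (5), $\sigma_{-1}=G^{-1}\sigma G$. After reordering coordinates, $G$ is a direct sum of the matrices

$$
\begin{pmatrix}p_u&1-p_u\\1-q_u&q_u\end{pmatrix}.
$$

Put $\xi_u=(1-p_u)/p_u$ and $\zeta_u=(1-q_u)/q_u$. On a summand with value $u$, the upper-left entry of $\sigma_0\sigma_{-1}+\sigma_{-1}\sigma_0$ is $2(1+\xi_u\zeta_u)/(1-\xi_u\zeta_u)$. By (8), this does not depend on $u$.

Thus $\xi_+\zeta_+=\xi_-\zeta_-$, so $\xi_+=\rho\zeta_-$ and $\xi_-=\rho\zeta_+$ for some $\rho>0$. Equation (6) becomes

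$$
(1+\rho\zeta_-)(1+\rho\zeta_+)=(1+\zeta_-)(1+\zeta_+),
$$

which forces $\rho=1$. Hence $p_u=q_{-u}$, and $\hat P_l$ is symmetric.

**Step 4: Induction over the layers.** In Step 3 with $l<L$, we must have $\hat b_l\ne0$. Otherwise $I_2\otimes\hat T_{l+1}$ would commute with the full algebra $\mathcal A_l$. It would then be scalar, contradicting positivity of $\hat T_{l+1}$. Lemma A1(b) now shows that $\hat z^{l+1}$ is Pfaffian.

By induction, all mechanisms are symmetric. Changing the signs of layers from the bottom upward makes $\hat b_0,\dots,\hat b_{L-1}$ positive.

By (3), the sequence $c(s)$ satisfies the linear recurrence with characteristic roots $\hat a_1,\dots,\hat a_L$. It has $L$ distinct nonzero rates with nonzero weights. So the $\hat a_l$ are a permutation of the $a_l$, and $\hat{\mathcal M}$ is simple. By Lemma 1, its list is an admissible reordering of the list of $\mathcal M$. This proves statement 3.

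**Step 5: Distinct reorderings are inequivalent.** Suppose two reorderings are block-wise equivalent, and identify their state spaces through $h$. Comparing $\mathbb E[x_t\mid z_t]$ gives $\hat z^1=z^1$.

The functions $T^sz^1$, $s\ge0$, span a space of dimension at least $L$, because $c$ has $L$ rates. By (3), this space equals both $\operatorname{span}(z^1,\dots,z^L)$ and $\operatorname{span}(\hat z^1,\dots,\hat z^L)$. A linear form taking only the values $\pm1$ on the cube is a signed coordinate. Hence each $\hat z^l$ equals some $\pm z^m$.

By (3), $Tz^m$ involves exactly $L-m+1$ coordinates, while $T\hat z^l$ involves exactly $L-l+1$. So $m=l$ and $\hat a_l=a_l$ for every $l$. The two orders coincide. ∎

### B.5 Proof of Corollaries 1 and 2

Put $\lambda_m=a_m+1/a_m$, so that $\kappa(a_j,a_m)=a_j(\lambda_j-\lambda_m)$.

**Corollary 1.** Here $\lambda_1>\dots>\lambda_L>2$. Thus $b_l^2<a_l(\lambda_l-2)=(1-a_l)^2$, so the mechanisms are valid.

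We show by downward induction that $w_{l,m}>0$ for $m\ge l$, starting from $w_{L,L}=1$. For $m>l$ we have $\kappa(a_l,a_m)>b_l^2$, so (4) gives $0<w_{l,m}<w_{l+1,m}$. It follows that $w_{l,l}=1-\sum_{m>l}w_{l,m}>0$. The hierarchy is therefore regular.

Let $\Delta_l=\sum_jw_{l,j}\lambda_j$. Summing (4) gives $b_l^2=a_l(\lambda_l-\Delta_l)$, so the hypothesis implies $\Delta_l>\lambda_{l+1}$. Suppose a reordering first differs at position $l<L$, where it places the pair with index $m>l$. Then

$$
\hat S_l/\hat S_{l-1}=\sum_jw_{l,j}\,\kappa(a_m,a_j)=a_m(\lambda_m-\Delta_l)<0.
$$

The reordering is not admissible. Theorems 2 and 3 complete the proof. ∎

**Corollary 2, part 1.** Define the nonzero weights

$$
w_m=b_0^2\prod_{j\ne m}\frac{\Delta-\lambda_j}{\lambda_m-\lambda_j}.
$$

By Lagrange interpolation, $\sum_mw_mf(\lambda_m)=b_0^2f(\Delta)$ for every polynomial $f$ of degree less than $L$. In any order of the list, therefore, $S_0=b_0^2$ and

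$$
S_l/S_{l-1}=a_l(\lambda_l-\Delta)\in\big(0,(1-a_l)^2\big)\qquad(1\le l<L).
$$

Every order is admissible and gives the stated couplings. Lemma 1 and Theorem 3 apply. Admissibility consists of strict inequalities, so it persists under small perturbations.

**Corollary 2, part 2.** Run one fixed circle hierarchy from B.1 independently of each binary hierarchy in part 1. Encode a sign $s$ and an angle $y$ as the nonzero real number $s\,\Phi^{-1}(\frac12+\frac y{4\pi})$. The $L!$ observed laws agree.

Assumptions (A1) and (A3) pass to this product. Each operator in (A2) is the tensor product of an invertible finite matrix and an injective operator, so it is injective. The derivatives in (A4) involve only the circle factor.

The transition operator of layers $l,\dots,L$ has a smooth positive kernel on a finite union of tori, so it is trace class. Its trace is invariant under layer-wise equivalence. For a symmetric mechanism, the matrix $G$ in (5) satisfies $G_{++}+G_{--}=(1+a_l)I$. The trace therefore equals $\prod_{j\ge l}(1+a_j)$ times a positive constant that does not depend on the order. These traces determine the order, which proves inequivalence. For general $n$, take $n$ independent copies, which raises each trace to the power $n$. ∎

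### B.6 Proof of Theorem 4

Let $N=L-2$. A symbol consists of a sign $s\in\{\pm1\}$ and a *control* in $\{\mathsf S,\mathsf E\}\cup(\{0,1\}\times\mathbb Z_{N+1})$. There are $k=4L$ symbols. Write $\mathsf C=(0,0)$. Means and densities below refer to the uniform measure on symbols.

**The top two layers.** Choose $\pm1$-valued functions $f,g$ of the symbol such that $f$, $g$ and $fg$ have mean zero. Set

$$
P_L(y'\mid y)=\tfrac1k\big(1+\tfrac12f(y)g(y')\big).
$$

A path then has density $\prod_t(1+\frac12f(y_{t-1})g(y_t))$. Expanding gives a sum over families of disjoint intervals of length at least two. An interval of length $m$ contributes $2^{1-m}$ times $f$ at its first point, $g$ at its last point, and $fg$ at each interior point.

Extend $f,fg,g$ to an orthonormal basis $(f_i)$ of the mean-zero functions. Extend $s1_{\mathsf S},s1_{\mathsf C},s1_{\mathsf E}$ to a basis $(g_i)$ of the same space. For small $\varepsilon>0$, set

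$$
P_{L-1}(y'\mid v,y)=\tfrac1k\Big(1+\varepsilon\sum_if_i(y)g_i(y')\Big).
$$

This positive channel maps $1\mapsto1$ and $f_i\mapsto\varepsilon g_i$, so it is invertible.

Call an interval a *run* if the controls of layer $L-1$ on it read $\mathsf S\mathsf C^m\mathsf E$ for some $m\ge0$. Runs are disjoint. On any time interval, layer $L-1$ has density

$$
\prod_{\text{runs }I}\Big(1+\gamma_I\prod_{t\in I}s_t\Big),\qquad\gamma_I=2(\varepsilon/2)^{|I|}. \tag{9}
$$

**The counter.** Number the layers $L-2,\dots,1$ as stages $j=1,\dots,N$. At each time, each stage *fails* independently with probability $1/2$ and outputs a uniform symbol. Otherwise it copies the sign from above and passes the controls $\mathsf S,\mathsf E$ unchanged. It maps a control $(\beta,r)$ from above to $(\beta',r+\beta')$, where

$$
\beta'=\beta^{\rm old}+\beta+1[j\ne2]\,1[r=0]\pmod2.
$$

Here $\beta^{\rm old}$ is the bit in the stage's previous control, taken to be $0$ for $\mathsf S$ and $\mathsf E$. For each previous symbol, this rule permutes the symbols. Its equal mixture with the uniform law is positive and invertible.

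Suppose there are no failures during a run. The control $\mathsf S$ resets all bits to zero. On input $\mathsf C$, the register $r$ leaving stage $j$ counts the ones among the new bits of stages $1,\dots,j$. The bits thus evolve by

$$
\beta_1'=\beta_1+1,\qquad\beta_2'=\beta_2+\beta_1',\qquad\beta_j'=\beta_j+\beta_{j-1}'+1[\beta_1'=\dots=\beta_{j-1}'=0]\quad(j\ge3).
$$

Suppose the first $j-1$ bits traverse a single cycle of length $2^{j-1}$. Along this cycle, the increments of bit $j$ total $1$ if $j=2$, and $2^{j-2}+1$ if $j\ge3$. The total is odd, so the first $j$ bits traverse a single cycle of length $2^j$. By induction, layer $1$ has control $\mathsf C$ exactly when the number of inputs $\mathsf C$ so far in the run is a positive multiple of $2^N$.

**The observation.** The mechanism $P_0$ also fails with probability $1/2$. Otherwise it copies $z_t^1$, except that when the control is $\mathsf C$ it multiplies the sign by an independent sign of mean $\theta\in(0,1)$. Its eigenvalues are $1$, $1/2$ and $\theta/2$, so it is invertible. The family is indexed by $\theta$.

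**Window laws.** Condition on all failure indicators and on all controls in layers $0,\dots,L-1$. Their joint law does not depend on $\theta$. They are functions of the controls of layer $L-1$ and of independent noise.

A failure at time $t$ makes the observed sign at $t$ independent and uniform. By (9), the product of the observed signs over a finite set $J$ therefore has conditional mean zero unless $J$ is a union of runs without failures. In that case the conditional mean is

$$
\theta^{d}\prod_{\text{runs }I\subseteq J}\gamma_I,
$$

where $d$ counts the times in $J$ at which layer $1$ has control $\mathsf C$.

We have $d>0$ only if $J$ contains a run of length at least $2^N+2$. Products of signs and functions of controls span all functions of a window. Hence the $(2^N+1)$-window law does not depend on $\theta$.

If $J$ is an interval of length $2^N+2$, then $d\le1$. Moreover, $d=1$ when $J$ is a single run without failures, which has positive probability. The expected product of the observed signs over $J$ is thus affine in $\theta$ with positive slope. The $(2^N+2)$-window laws are pairwise distinct. ∎

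## C Related Works

**Window length for latent dynamics.** The model and the question come from [1], which builds on [5, 6]. In a symmetric binary mechanism, the odds ratio between consecutive values does not depend on the layer above. The eigenvalue separation used by Hu and Shum [6] therefore fails, so Corollary 2 does not conflict with their theorem.

Window bounds for unstructured hidden Markov models appear in [7, 8, 9]. For $N$ states and $k$ outputs, the generic bound $2\lceil\log_kN\rceil+1$ of [9] equals $2L+1$ when $N=2^L$ and $k=2$. Its optimality does not transfer to hierarchies, which have $4L$ parameters instead of about $4^L$. Step 1 of B.4 is the standard realization argument, as in [8], and the coordinates in B.3 are those of Prony's method.

**Pfaffians and interchangeable stages.** Lemma A1(a) adapts known Pfaffian identities for annihilating walks [10, 11], which Śniady [12] extended to planar directed acyclic graphs. Its proof follows the recursion-and-uniqueness idea of [10]. Anticommutation relations such as (8) are familiar from the fermionic solution of the kinetic Ising chain [13]. Theorem 3 needs the converse direction, from a Pfaffian observed process to the form of every hidden mechanism.

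Ambiguity of order has precedents in tandem queues [14] and in linear distributed-lag models [15]. The parity criterion in B.6 is the standard single-cycle test for triangular Boolean maps [17]. To our knowledge, Theorems 1–4 and their corollaries are new.
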